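# A Debt-Counter Protocol for Selfish Wireless Broadcast Exchange, and the Throughput Attainable with $m$ Backoff Timers

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the wireless peer-to-peer model of Hou, Liu and Sprintson. Each selfish node lacks one of $K$ files, and pays $g$ per transmission and $w$ per unit of waiting time. Under their protocol, the channel idles while nodes wait for one another to volunteer. We ask how much of this idle time is necessary when a protocol uses neither money nor node identities. We propose a protocol that charges silence to the silent group, through a shared random clock of rate $\beta$ and a counter with $m$ levels. Every Nash equilibrium without deadlock attains at least a fraction $1-(g/(g+w))^m-g/(w\beta)$ of the cooperative capacity.

We then prove converses for finite-state protocols in which each node has $m$ backoff timers. They apply to equilibria where the members of a group have equal cost ratios and use the same exponential timers. For two files, we find the exact throughput frontier, and our protocol approaches every point of it as $\beta\to\infty$. For $K$ identical groups of size $I\ge2$, with fully coded packets, equal download rates and $m\ge2$, the least idle time per packet is of order $\rho^m\min\{1,m/K\}$, where $\rho=\frac{I-1}{I}\frac{g}{g+w}$. The constants depend only on $g/w$.

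## I. Introduction

Nearby wireless devices can supply each other's missing data with few transmissions, because one coded broadcast serves many receivers [2]. The same property weakens incentives. A node hears every packet that its neighbors earn, so it prefers to let them do the work.

Incentives in peer-to-peer networks are often provided through individual accounts, such as scrip [3] or tit-for-tat reputations [4]. Hou, Liu and Sprintson [1] proposed a protocol that needs no accounts. Nodes trade one packet for one packet, and they choose random backoff timers to decide who transmits. Each backoff is a war of attrition over a public good, as in [5]. With two files and equal costs, the equilibria found in [1] have a price of anarchy that tends to $1+g/w$ as the groups grow. With more files, each node still receives one packet per two transmissions, whereas the cooperative capacity is $(K-1)/K$ packets per unit time.

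The idle time may appear unavoidable. A protocol that cannot tell nodes apart cannot reward a volunteer more than the free riders in its group. Indeed, rewards and punishments that move all players together are known to be weak in repeated games [6], [7]. In this paper, we ask how much idle time such a protocol really needs, and how the answer depends on the number of backoff timers that a node keeps. We are not aware of earlier work on this question.

We first propose a protocol in which the groups take turns, and a silent group incurs a debt that it repays in packets. Hesitation remains costly to the group, but most of the cost is now useful service to other groups. With $m$ debt levels and a fast clock, the idle fraction is exponentially small in $m$ at every equilibrium without deadlock. This holds for arbitrary group sizes, costs and timer distributions, none of which the protocol needs to know. The principle of transferring future payoffs instead of destroying them comes from Fudenberg, Levine and Maskin [8], and bounded counters of favors come from the chip strategies of Möbius [9] and of Olszewski and Safronov [10]. Those schemes keep accounts for identified players. Here the account belongs to a group whose members still try to free ride on each other.

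Next, we bound the performance of all finite-state protocols with $m$ timers per node. These bounds concern equilibria in which the identical members of each group use the same exponential timers. For two files, we determine the throughput frontier exactly, and it is the limit of our protocol for fast clocks. For such groups, the throughput of [1], which uses two timers, lies on the frontier for one timer.

We then consider $K$ identical groups, fully coded packets and equal download rates. With a fast clock, our protocol is optimal for $m=1$. For fixed $K$, its idle time per packet is optimal up to a factor $1+o(1)$ as $m\to\infty$. It is not optimal when there are many files. In that case, two timers already allow the price of anarchy to tend to one as $K\to\infty$, while one timer does not. We determine the least idle time for all $K$ and $m$, up to factors that depend only on $g/w$.

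The paper proceeds as follows. Section II describes the model and the protocol. Section III derives equilibrium conditions and a closed-form equilibrium. Section IV bounds the price of anarchy over all equilibria without deadlock. Sections V and VI study optimal protocols for two files and for multiple files, respectively. Section VII gives numerical values, and Section VIII concludes.

## II. System Model and Protocol Overview

We use the network and cost model of [1]. There are $K\ge2$ files, each with infinitely many packets. *Group* $X$ consists of the $I_X$ nodes that need file $X$ and hold all other files. Every node hears every transmission. A transmission takes one unit of time, and backoffs run in continuous time without collisions.

Suppose that node $n$ sends $u_n(t)$ packets and downloads $d_n(t)$ packets by time $t$. Its *average total cost* is
$$\limsup_{t\to\infty}\frac{g_nu_n(t)+w_nt}{d_n(t)},$$
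where $g_n,w_n>0$. We write $\tau_n=g_n/w_n$ and measure the cost of node $n$ in units of $w_n$.

Except in Remark 1, packets are *fully coded*. That is, a sender transmits the sum of the next undelivered packet of each file that it holds. Every node outside the sender's group then decodes one new packet.

**Definition 1.** A *protocol* has a finite set $S$ of public states. Each state $s$ specifies the groups that may contend and a clock rate $\beta_s>0$. On each visit to $s$, every contending node draws a backoff timer, and a shared clock draws an independent $\mathrm{EXP}(\beta_s)$ timer.

- If a node's timer expires first, that node transmits. Ties are broken uniformly.
- If the shared timer expires first, a *tick* occurs.

The next state is drawn from a distribution that depends only on $s$, on whether a tick occurred, and on the sender's group. The protocol *has $m$ timers* if each group may contend in at most $m$ states.

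The shared randomness can come from a common seed. A tick may leave the state unchanged, and there is no limit on the number of states in which nobody contends.

**Example 1.** With exponential timers, the two-file protocol of [1] has one initiation state and two response states, and its ticks change nothing. We count the initiator's promised packet at the time of the promise, which does not affect long-run averages. This protocol has two timers.

We now describe the *debt protocol*. Its parameters are an integer $m\ge1$, a clock rate $\beta$, and positive probabilities $p_X$ that sum to one. Time is divided into *turns*. Each turn is assigned independently to group $X$ with probability $p_X$, and only that group contends during the turn.

1. A counter $q$ starts at $1$.
2. A tick replaces $q$ by $\min\{q+1,m\}$.
3. A transmission replaces $q$ by $q-1$.
4. The turn ends when $q=0$.

The states are the pairs $(X,q)$ with $1\le q\le m$, so the protocol has $m$ timers. It uses no promises or control packets.

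**Example 2.** Let $m=2$. Suppose that a turn consists of a tick, a transmission, a tick and two more transmissions. The counter takes the values $1,2,1,2,1,0$. The two short silences have cost the group two extra packets, and every other group receives both of them.

### A. Performance Evaluation

A strategy of a node specifies a distribution on $[0,\infty]$ for each state in which the node may contend. All timers are drawn independently. The strategies form a *Nash equilibrium* if no node can lower the expectation of its average total cost by changing its own strategy.

Let $W$ be the long-run fraction of idle time. Let $F_X$ be the number of packets that group $X$ sends per unit time, and let $F=\sum_XF_X=1-W$. The download rate of group $X$ is $R_X=F-F_X$. The *throughput* is
$$R=\frac1K\sum_XR_X=\frac{K-1}{K}(1-W).$$
This equals the per-node throughput when the groups have equal sizes or equal download rates. Its cooperative maximum is $(K-1)/K$.

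**Definition 2.** The *price of anarchy* under an equilibrium is $\frac{K-1}{K}\big/R$. It equals $1+\kappa$, where the *overhead* $\kappa=W/F$ is the idle time per packet.

Idle time can be avoided by appointing one node of each group to do all the work, but this requires a way to single that node out. The following definition describes play without such coordination.

**Definition 3.** Suppose that each group $X$ has $I_X\ge2$ nodes with a common ratio $\tau_X$. A strategy profile is *anonymous* if:

- in each state $s$, all nodes of group $X$ use exponential timers with the same rate $\lambda_X(s)\in[0,\infty)$;
- the resulting chain on $S$ is irreducible, and $R_X>0$ for all $X$.

Group $X$ is *active* at $s$ if $\lambda_X(s)>0$. The profile is *fair* if all $R_X$ are equal.

For such groups, we define
$$a_X=1+\frac{\tau_X}{I_X},\qquad \rho_X=\frac{I_X-1}{I_X}\cdot\frac{\tau_X}{1+\tau_X},\qquad \kappa_{X,m}=\frac{a_X\rho_X^m}{1-\rho_X^m}.$$
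We will often use the identity
$$a_X=(1+\tau_X)(1-\rho_X).\tag{1}$$

## III. Anonymous Nash Equilibria

In this section, we derive equilibrium conditions for an arbitrary protocol and then apply them to the debt protocol.

Fix an anonymous profile. Let $\pi(s)>0$ be the fraction of time spent idle in state $s$. Let $f_X(s)=I_X\lambda_X(s)\pi(s)$ be the rate of packets sent by group $X$ from $s$, and let $f(s)=\sum_Xf_X(s)$. Let $\nu(s,s')$ be the long-run rate of transitions from $s$ to $s'$. Define
$$b_X=\frac{W+a_XF_X}{R_X},\qquad G_X(s)=\pi(s)+a_Xf_X(s)-b_X\big(f(s)-f_X(s)\big).$$
The average total cost of a node in group $X$ is $(1+\tau_XF_X/I_X)/R_X=1+b_X$.

We have $\sum_sG_X(s)=0$. Since the chain is irreducible, the Poisson equation
$$\sum_{s'}\nu(s,s')\big(h_X(s')-h_X(s)\big)=G_X(s),\qquad s\in S,\tag{2}$$
has a solution $h_X$, unique up to a constant. Let $J_X(s)$ be the expected change of $h_X$ when group $X$ transmits from $s$.

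**Lemma 1.** (i) If an anonymous profile is a Nash equilibrium, then $J_X(s)\ge1+\tau_X$ whenever $X$ is active at $s$.

(ii) If $J_X(s)=1+\tau_X$ whenever $X$ may contend at $s$, then the profile is a Nash equilibrium.

*Proof.* Give a node $n$ of group $X$ the score
$$(1+b_X)d_n(t)-t-\tau_Xu_n(t)+h_X(\text{state at time }t).$$
Dividing (2) by $\pi(s)$ shows that the score has zero drift in every state. A transmission by $n$ itself changes the score by $J_X(s)-1-\tau_X$ in expectation. Hence idle time, ticks and the transmissions of other nodes together contribute
$$\lambda_X(s)\big(1+\tau_X-J_X(s)\big)\tag{3}$$
per unit of idle time in $s$. The other timers are memoryless, so this contribution does not depend on the strategy of $n$.

For (i), suppose that (3) is positive at $s$, and let $n$ stop contending at $s$ only. The chain remains irreducible, because $I_X\ge2$. The score now has positive drift at $s$ and zero drift elsewhere, so it grows at some rate $\epsilon>0$. As $d_n(t)\le t$, the cost of $n$ is at most $1+b_X-\epsilon$. The deviation is therefore profitable.

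For (ii), both contributions vanish. Under any strategy of $n$, the score at the ends of visits is a martingale whose increments have bounded second moments. Each visit ends with a tick or a transmission, so there are almost surely $O(t)$ visits by time $t$. The score is thus almost surely $o(t)$, and the cost of $n$ remains $1+b_X$. ∎

Consider now the debt protocol. We fix a group and drop its subscript. Let $\lambda_q$ and $J_q$ denote the rate and the value of $J$ at level $q$. A tick at level $q<m$ changes $h$ by $-J_{q+1}$. With $J_{m+1}=0$, equation (2) becomes
$$I\lambda_q(J_q-a)=1+\beta J_{q+1}.$$
Choose
$$\lambda_m=\frac1{(I-1)\tau},\qquad \lambda_q=\frac{1+\beta(1+\tau)}{(I-1)\tau}\quad(q<m).\tag{4}$$
Downward induction gives $J_q=a+(I-1)\tau/I=1+\tau$ for every $q$, so Lemma 1(ii) applies.

We next compute the idle time. A *$q$-passage* starts when the counter rises from $q-1$ to $q$ and ends when it returns to $q-1$. A $1$-passage is a turn. Let $D_q$ be the expected idle time of a $q$-passage, $P_q$ its expected number of packets, and $\theta_q$ the expected number of its ticks that occur at level $q$.

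If $E\sim\mathrm{EXP}(\beta)$ is independent of a timer $Z$, then $\mathbb E\min\{E,Z\}=\Pr(E<Z)/\beta$. The expected idle time that a $q$-passage spends at level $q$ is therefore $\theta_q/\beta$, whatever the timer distributions are. With $D_{m+1}=P_{m+1}=0$, we obtain
$$D_q=\theta_q\Big(\frac1\beta+D_{q+1}\Big),\qquad P_q=1+\theta_qP_{q+1}.\tag{5}$$

Under (4), $\theta_q=\beta/(I\lambda_q)$. Thus $D_m=(1+\tau)\rho$, and $\theta_q\to\rho$ as $\beta\to\infty$ for each $q<m$. It follows that
$$\frac{D_1}{P_1}\to\frac{(1+\tau)\rho^m}{1+\rho+\dots+\rho^{m-1}}=\frac{a\rho^m}{1-\rho^m}.$$
We have proved the following.

**Theorem 1.** Suppose that each group $X$ has $I_X\ge2$ nodes with a common ratio $\tau_X$. The rates (4) form an anonymous Nash equilibrium of the debt protocol. As $\beta\to\infty$, the idle time per packet during the turns of group $X$ tends to $\kappa_{X,m}$.

## IV. Price of Anarchy of the Debt Protocol

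We now allow arbitrary group sizes, costs and timer distributions. Call a profile *live* if every turn ends with probability one. Otherwise, the system deadlocks with positive probability, and some group has infinite expected cost. Deadlock must be excluded here, just as the profile in which nobody ever transmits must be excluded in [1].

**Theorem 2.** Let $\tau=\max_X\min_{n\in X}\tau_n$. The debt protocol has a live Nash equilibrium, and every live Nash equilibrium satisfies
$$R\ \ge\ \frac{K-1}{K}\left(1-\Big(\frac{\tau}{1+\tau}\Big)^m-\frac\tau\beta\right).$$

*Proof.* In a live profile, turns have finite expected length, since the state space is finite. A node $n$ of group $X$ downloads nothing during the turns of $X$ and has no influence on other turns. Let $C_n$ be the expected length of a turn of $X$, plus $\tau_n$ times the expected number of packets that $n$ sends in it. By the renewal-reward theorem, the cost of $n$ is a strictly increasing affine function of $C_n$, with coefficients that $n$ cannot affect.

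For existence, let one node of each group always choose timer $0$, and let the others choose $\infty$. The first node has $C_n=1+\tau_n$ and the others have $C_n=1$. No node can improve on these values.

Now take any live equilibrium and any group $X$. Choose $n\in X$ with $\tau_n\le\tau$. For a level $q$ that is reached with positive probability, let $T_q=D_q+P_q$ be the expected length of a $q$-passage.

If $n$ switches to timer $0$ at level $q$, each $q$-passage contributes at most $1+\tau$ to $C_n$. The switch changes neither the expected number of $q$-passages nor the contribution of the lower levels. Since the switch is not profitable, $T_q\le1+\tau$. Writing $\eta=\tau/(1+\tau)$, we get $1-1/T_q\le\eta$.

At level $m$, this gives $D_m/T_m=1-1/T_m\le\eta$. For $q<m$, either $\theta_q=0$ and $D_q=0$, or level $q+1$ is reached. In the latter case, (5) and $T_{q+1}\ge1$ give
$$\frac{D_q}{T_q}=\Big(1-\frac1{T_q}\Big)\frac{1+\beta D_{q+1}}{1+\beta T_{q+1}}\le\eta\Big(\frac{D_{q+1}}{T_{q+1}}+\frac1\beta\Big).$$
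Therefore
$$\frac{D_1}{T_1}\le\eta^m+\frac{\eta+\eta^2+\cdots}{\beta}=\eta^m+\frac\tau\beta.$$
This holds for every group, so the same bound holds for $W$. ∎

For a fast clock, the bound on the price of anarchy tends to $1/(1-\eta^m)$. With equal costs and $m=1$, this is the value $1+g/w$ of [1]. Each further level multiplies the bound on the idle fraction by $g/(g+w)$.

## V. Optimal Protocols for Bilateral File Exchanges

We now turn to bounds for all protocols. They rest on one inequality, which combines Lemma 1 with stationarity.

Fix an anonymous equilibrium. Let $h(s)$ and $G(s)$ be the vectors with entries $h_X(s)$ and $G_X(s)$, and let $e_X$ be the unit vectors. Given $\Phi:S\to\mathbb R$, call $\xi$ a *subgradient at $s$* if
$$\Phi(s')-\Phi(s)\ge\xi\cdot\big(h(s')-h(s)\big)\quad\text{for all }s'\in S.$$

**Lemma 2.** Let $t_X\ge0$ for all $X$. If $\xi$ and all the vectors $\xi+t_Xe_X$ are subgradients at $s$, then
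$$\sum_{s'}\nu(s,s')\big(\Phi(s')-\Phi(s)\big)\ \ge\ \xi\cdot G(s)+\sum_X(1+\tau_X)t_Xf_X(s).\tag{6}$$
The left side sums to zero over $s\in S$.

*Proof.* Use the subgradient $\xi$ for transitions caused by ticks, and $\xi+t_Xe_X$ for those caused by group $X$. By (2), the left side is at least $\xi\cdot G(s)+\sum_Xt_Xf_X(s)J_X(s)$. Now apply Lemma 1(i). The last claim holds because each state is entered and left at the same rate. ∎

When $\Phi=0$, a vector $\xi$ is a subgradient at $s$ exactly when $s$ maximizes $\xi\cdot h$. Examining such maximizers follows the approach of Fudenberg and Levine [11]. We will bound the range of directions in which a single state can be the maximizer, and then count states.

**Theorem 3.** Let there be two files $A$ and $B$. Every anonymous equilibrium of every protocol with $m$ timers satisfies
$$(1+\kappa_{B,m})R_A+(1+\kappa_{A,m})R_B\le1.\tag{7}$$
Every pair of positive rates for which equality holds is a limit of equilibrium rates of the debt protocol as $\beta\to\infty$.

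*Proof.* Since $R_A=F_B$ and $R_B=F_A$, inequality (7) says that
$$W\ge\kappa_{A,m}F_A+\kappa_{B,m}F_B.$$
The second claim follows from Theorem 1, since $p_A/p_B$ can be chosen to give any ratio $F_A/F_B$. We prove the first claim in three steps.

*Step 1: directions.* Put $c_X=a_XF_X>0$ and $Z=W+c_A+c_B$. For real $y$, define
$$\xi(y)=(c_B+W-y)\,e_A+(c_A+y)\,e_B.$$
Using $b_AF_B=W+c_A$ and $b_BF_A=W+c_B$, we find
$$\xi(y)\cdot G(s)=Z\left(\pi(s)-y\,\frac{f_A(s)}{F_A}-(W-y)\frac{f_B(s)}{F_B}\right).\tag{8}$$

Define $\alpha_X(y)=y$ for $y\le0$, and
$$\alpha_X(y)=\frac{\rho_Xc_Xy}{c_X+(1-\rho_X)y}\quad\text{for }y>0.$$
Both $\alpha_X(y)$ and $y-\alpha_X(y)$ are continuous and nondecreasing, and the latter is nonnegative. For $y>0$, we have $1+c_X/\alpha_X(y)=(1+c_X/y)/\rho_X$. Hence the $m$-th iterate satisfies
$$\lim_{M\to\infty}\alpha_X^m(M)=\frac{c_X}{\rho_X^{-m}-1}=\kappa_{X,m}F_X.\tag{9}$$

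*Step 2: one state.* Suppose that $s$ maximizes $\xi(y)\cdot h$ for all $y\in[l,r]$. We claim that every $y\in[l,r]$ satisfies at least one of the following:

- (A) group $A$ is active at $s$, and $\alpha_A(y)<l$;
- (B) group $B$ is active at $s$, and $W-\alpha_B(W-y)>r$.

Suppose that both fail. If $A$ is active and $y>0$, then $y'=\alpha_A(y)$ lies in $[l,r]$. So $s$ is also a maximizer in the direction
$$\frac{c_A+y}{c_A+y'}\,\xi(y')=\xi(y)+t_Ae_A,\qquad t_A=Z\,\frac{y-y'}{c_A+y'}=\frac{Z(1-\rho_A)y}{c_A}.$$
By (1), $(1+\tau_A)t_A=Zy/F_A$. If $A$ is inactive or $y\le0$, take $t_A=0$. In either case,
$$(1+\tau_A)t_Af_A(s)\ge Zy\,f_A(s)/F_A.$$
Choose $t_B$ in the same way, with $W-y$ in place of $y$. Then (6) with $\Phi=0$, together with (8), gives $0\ge Z\pi(s)$. This contradiction proves the claim.

*Step 3: counting.* Fix $M>W$. The function $\max_s\xi(y)\cdot h(s)$ is a maximum of finitely many affine functions of $y$. We can therefore divide $[W-M,M]$ into intervals with disjoint interiors, each having a different state as a maximizer.

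In each interval $[l,r]$, the points that satisfy (A) form an initial segment. If it is nonempty, its closure $[l,v]$ has length at most $v-\alpha_A(v)$. There are at most $m$ such segments, since $A$ is active in at most $m$ states.

Order these segments from right to left, and let $L_i$ be the total length of the first $i$. The next segment has right endpoint at most $M-L_i$. Since $y-\alpha_A(y)$ is nondecreasing,
$$M-L_{i+1}\ge\alpha_A(M-L_i).$$
By induction, the total length of the segments is at most $M-\alpha_A^m(M)$.

Symmetrically, the points that satisfy (B) have total length at most $M-\alpha_B^m(M)$. The two sets cover an interval of length $2M-W$, so
$$W\ge\alpha_A^m(M)+\alpha_B^m(M).$$
Letting $M\to\infty$ and using (9) completes the proof. ∎

For groups with common cost ratios, the equilibria of [1] give both groups the rate $1/(2+\kappa_{A,1}+\kappa_{B,1})$, because $\kappa_{X,1}=\tau_X(I_X-1)/I_X$. This is the fair point of (7) for $m=1$. Since $\kappa_{X,2}=\kappa_{X,1}\,\rho_X/(1+\rho_X)$, the best use of the same two timers removes more than half of the overhead.

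## VI. Optimal Protocols for Multiple File Exchanges with Network Coding

In this section, all $K$ groups have the same size $I\ge2$ and the same ratio $\tau$. We write $a$, $\rho$ and $\kappa_m$ without the group subscript. Let $\kappa^*(K,m)$ be the infimum of the overhead over all protocols with $m$ timers and all their fair anonymous equilibria.

**Theorem 4.** For all $K\ge2$ and $m\ge1$, we have $\kappa_m/K\le\kappa^*(K,m)\le\kappa_m$. Moreover:

(i) $\kappa^*(K,m)=\kappa_m$ if $K=2$ or $m=1$.

(ii) For fixed $K$, $I$ and $\tau$, $\kappa^*(K,m)/\kappa_m\to1$ as $m\to\infty$.

(iii) There are constants $c,C>0$, depending only on $\tau$, such that for all $K,I,m\ge2$,
$$c\,\rho^m\min\{1,m/K\}\le\kappa^*(K,m)\le C\,\rho^m\min\{1,m/K\}.$$

The bound $\kappa^*\le\kappa_m$ is Theorem 1 with $p_X=1/K$, and the case $K=2$ is Theorem 3. We prove the remaining claims below. In a fair profile, every $b_X$ equals
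$$b=\frac{a+K\kappa}{K-1}\ge\frac a{K-1},\tag{10}$$
and $G_X(s)=\pi(s)+(a+b)f_X(s)-bf(s)$.

### A. One Timer

Fix a fair anonymous equilibrium with $m=1$. We apply (6) with $\Phi=0$, and write $\mathbf 1$ for the all-ones vector.

Let $s^*$ maximize $\mathbf 1\cdot h$. Then $\mathbf 1\cdot G(s^*)\le0$, so $f(s^*)>0$. Let $\mathcal A$ be the set of groups active at $s^*$, and let $k=|\mathcal A|\ge1$.

Fix $X\in\mathcal A$ and put $\zeta_X=\mathbf 1-Ke_X$. Then
$$\zeta_X\cdot G(s)=(a+b)\big(f(s)-Kf_X(s)\big).$$
If a maximizer of $\zeta_X\cdot h$ has $f(s)=0$, then all its successors are maximizers by (2). By irreducibility, some maximizer therefore has $f(s)>0$. At that state $\zeta_X\cdot G(s)\le0$, so $X$ is active there. Since $m=1$, that state is $s^*$.

Thus $s^*$ is a maximizer for every convex combination of $\mathbf 1$ and the vectors $\zeta_X$, $X\in\mathcal A$. These include $\xi=\frac1k\sum_{X\in\mathcal A}\zeta_X$ and the vectors $\xi+\frac Kke_X$ for $X\in\mathcal A$. Dividing (6) by $f(s^*)$ gives
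$$0\ge(a+b)\Big(1-\frac Kk\Big)+(1+\tau)\frac Kk.$$
By (10),
$$1+\tau\le(a+b)(1-k/K)\le(a+b)(1-1/K)=a+\kappa.$$
Hence $\kappa\ge1+\tau-a=\kappa_1$, which proves (i).

### B. Lower Bounds for $m$ Timers

The same idle time can serve as a threat to several groups at once. We show that such sharing has a cost, because a state that is bad for many groups also delivers packets to them.

Fix a fair anonymous equilibrium. For each $X$, choose numbers $v_{X,1}<\dots<v_{X,m}$ that include the values of $h_X$ at all states where $X$ is active. Let $S_{X,j}=\{s:h_X(s)\le v_{X,j}\}$, and define
$$U_{X,j}=\sum_{s\in S_{X,j}}f_X(s),\qquad O_{X,j}=\sum_{s\in S_{X,j}}\big(f(s)-f_X(s)\big).$$
Put $U_{X,0}=0$, $U_j=\sum_XU_{X,j}$ and $O_j=\sum_XO_{X,j}$. Note that $U_{X,m}=F_X$.

**Lemma 3.** For $1\le j\le m$, every group $X$ and every integer $0\le k\le K$,
$$(1+\tau)(U_{X,j}-U_{X,j-1})\le W+aU_{X,j}-bO_{X,j},\tag{11}$$
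$$aO_j\ge k\big(aU_j-k(\rho^{-j}-1)W\big).\tag{12}$$

*Proof.* For (11), take $\Phi(s)=(v_{X,j}-h_X(s))^+$. Use $\xi=-e_X$ on $S_{X,j}$ and $\xi=0$ elsewhere. Use $t_X=1$ where $h_X(s)=v_{X,j}$, and set all other $t$ to zero. Summing (6) over $s$ gives
$$(1+\tau)(U_{X,j}-U_{X,j-1})\le\sum_{s\in S_{X,j}}G_X(s),$$
which implies (11).

For (12), we may assume $k\ge1$. Put $\sigma_i=\rho^{-(j+1-i)}-1$ for $1\le i\le j+1$. These numbers decrease to $\sigma_{j+1}=0$, and (1) gives
$$(1+\tau)(\sigma_i-\sigma_{i+1})-a\sigma_i=a.\tag{13}$$
Define
$$\phi_X(y)=\sum_{i=1}^j(\sigma_i-\sigma_{i+1})(v_{X,i}-y)^+,\qquad \Phi(s)=\max_{|Q|\le k}\sum_{X\in Q}\phi_X(h_X(s)),$$
where $Q$ ranges over sets of groups.

Let $N(s)=\{X:s\in S_{X,j}\}$. The terms with $X\notin N(s)$ vanish, and all terms are nonnegative. So we can choose a maximizing set $Q(s)\subseteq N(s)$, with $Q(s)=N(s)$ whenever $|N(s)|\le k$.

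For $X\in Q(s)$, let $i$ be the least index with $h_X(s)\le v_{X,i}$, and set $\xi_X=-\sigma_i$. If this $X$ is active at $s$, then $h_X(s)=v_{X,i}$, and we set $t_X=\sigma_i-\sigma_{i+1}$. All other entries of $\xi$ and $t$ are zero. For $X\in Q(s)$, both $\xi_X$ and $\xi_X+t_X$ are one-sided derivatives of the convex function $\phi_X$ at $h_X(s)$. Hence Lemma 2 applies.

Since $G_X(s)\le\pi(s)+af_X(s)$, identity (13) shows that each $X\in Q(s)$ contributes at least $af_X(s)-\sigma_1\pi(s)$ to the right side of (6). Summing over $s$ yields
$$k\sigma_1W\ \ge\ a\sum_s\sum_{X\in Q(s)}f_X(s)\ \ge\ aU_j-a\sum_{s:\,|N(s)|>k}f(s).$$
A state with $|N(s)|>k$ contributes at least $kf(s)$ to $O_j$. The last sum is thus at most $O_j/k$, and (12) follows. ∎

We now combine the two inequalities. Put
$$x_j=\frac{aU_j}W,\qquad V_j=\rho^j(x_j+K),\qquad \gamma=\frac{1-\rho}{\rho(K-1)}.$$
Then $V_0=K$ and $x_m=a/\kappa$. Summing (11) over $X$, and using (1), (10) and (12), we obtain
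$$\frac{x_j-x_{j-1}}{1-\rho}\le K+x_j-\frac k{K-1}\big(x_j-k(\rho^{-j}-1)\big).$$
Equivalently,
$$V_{j-1}\ge V_j+\gamma k\big(V_j-k-(K-k)\rho^j\big).\tag{14}$$
We use three choices of $k$.

*First, take $k=0$.* Then $V_j$ is nonincreasing, so $V_m\le K$. This means that $a/\kappa\le K(\rho^{-m}-1)$, or $\kappa\ge\kappa_m/K$.

*Second, take $k=1$.* Put $y_j=\rho^j(x_j+1)-1$, so that $y_0=0$. Inequality (14) becomes
$$(1+\gamma)y_j\le y_{j-1}+(K-1)(1-\rho)\rho^{j-1}.$$
Multiply by $(1+\gamma)^{j-1}$ and sum over $j$. Since $(1+\gamma)\rho\le1$, we get $y_m\le Km(1+\gamma)^{-m}$. Hence
$$\kappa\ge\frac{a\rho^m}{1+Km(1+\gamma)^{-m}},$$
which proves (ii).

*Third, let $k$ depend on $j$.* We show that
$$V_m\le32\max\Big\{1,\frac K{(1-\rho)m}\Big\}.\tag{15}$$
This is clear if $V_m<4$. It also holds if $V_m<4K\rho^{m/2}$, since
$$\rho^{m/2}\le e^{-(1-\rho)m/2}\le\frac2{(1-\rho)m}.$$

Otherwise, $V_j\ge\max\{4,4K\rho^j\}$ for all $m/2\le j\le m$. For each such $j$, take $k=\lfloor V_j/2\rfloor$, which lies between $V_j/4$ and $K$. Then (14) gives $V_{j-1}\ge V_j+\gamma V_j^2/16$. As $V_j\le K$,
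$$\frac1{V_j}-\frac1{V_{j-1}}\ge\frac{\gamma}{16+\gamma K}\ge\frac{1-\rho}{16K}.$$
There are at least $m/2$ such indices, and summing over them proves (15).

Finally, $\kappa=a/x_m\ge a\rho^m/V_m$. Since $a\ge1$ and $1-\rho\ge1/(1+\tau)$, the lower bound in (iii) holds with $c=1/(32(1+\tau))$.

### C. A Protocol for Many Files

Let $m\ge2$. If $K<2m$, the upper bound in (iii) follows from $\kappa_m\le(1+\tau)\rho^m$. So assume $K\ge2m$. We let several groups share one long counter, so that the idle time at its end deters all of them. Unlike the debt protocol, this construction depends on $I$ and $\tau$.

Divide the groups into $2m$ *teams* whose sizes differ by at most one. A team of size $d$ then satisfies $d-1\le(K-1)/(2m)$.

The states form a tree. It has a root at which nobody contends, and one path from the root for each team. The path of a team of size $d$ consists of $m$ consecutive *laps* of $d$ states each, numbered outward from the root. One group contends in each state, and each group of the team appears once in each lap. Thus the protocol has $m$ timers.

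We prescribe the stationary quantities up to a common scale, and then choose rates that produce them. Put
$$r=\rho+\frac{1-\rho}m,\qquad \omega=\frac{(1+\tau)r^m}{1-r^{m-1}},$$
and fix $0<\epsilon<\min\{\omega,\ ar^{m-1}/(2m)\}$.

- For a state $s$ in lap $\ell<m$, set $f(s)=(1-r)r^{\ell-1}$. In lap $m$, set $f(s)=r^{m-1}$.
- Set $\pi(s)=\omega-\epsilon$ at the last state of each path. Spread a total of $2m\epsilon$ evenly over all other states, including the root.

On this scale, $F_X=1$ for every $X$ and $W=2m\omega$. Hence $b=(2m\omega+a)/(K-1)$, and
$$b(d-1)\le\omega+\frac a{2m}.\tag{16}$$

Consider a state $s$ in lap $\ell$, with contending group $X$. Let $\Gamma(s)$ be the sum of $G_X$ over $s$ and its descendants, and put $z=r^{\ell-1}$. Over these states, $f_X$ sums to $z$ and $f$ sums to at most $dz$. By (16) and the choice of $\epsilon$,
$$\Gamma(s)\ge\omega-\epsilon+\big(a-b(d-1)\big)z>\omega(1-z)+a\Big(1-\frac1m\Big)z.$$
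By (1), $a(1-1/m)=(1+\tau)(1-r)$. The right side is therefore at least $(1+\tau)f(s)$ when $\ell<m$. It equals $(1+\tau)f(s)$ when $\ell=m$, by the choice of $\omega$. Thus
$$\varphi(s):=\frac{\Gamma(s)}{1+\tau}>f(s).$$

Between $s$ and its parent, prescribe three flows:

- transmissions from $s$ to the parent, with flow $f(s)$;
- ticks from $s$ to the parent, with flow $\varphi(s)-f(s)$;
- ticks from the parent to $s$, with flow $\varphi(s)$.

Dividing each flow by the value of $\pi$ at its origin defines the clock rates and transition probabilities, as well as the node rates $\lambda_X(s)=f(s)/(I\pi(s))$. The chain is irreducible, and each edge carries the same flow in both directions. Hence the prescribed quantities are stationary.

Now sum (2) over $s$ and its descendants. The internal edges cancel, leaving
$$\varphi(s)\big(h_X(\text{parent of }s)-h_X(s)\big)=\Gamma(s).$$
So $J_X(s)=1+\tau$, and the profile is a fair anonymous equilibrium by Lemma 1(ii).

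Its overhead is $2m\omega/K$. We have $r^m\le e^{1/\rho}\rho^m$ and $1-r^{m-1}\ge1-r\ge(1-\rho)/2$. Therefore
$$\kappa^*(K,m)\le\frac{4(1+\tau)e^{1/\rho}}{1-\rho}\cdot\frac{m\rho^m}K.$$
Since $\frac{\tau}{2(1+\tau)}\le\rho\le\frac\tau{1+\tau}$, the first factor is bounded in terms of $\tau$ alone. This completes the proof of Theorem 4. ∎

**Remark 1.** The lower bound $1+\kappa_m/K$ on the price of anarchy needs neither fairness nor full coding. Suppose that a public rule lets a packet leave out some of the other groups, as the responder's uncoded packet does in [1].

For group $X$, a packet from another group that leaves it out acts as one unit of idle time. The proofs of Lemma 1 and of (11) then apply with $W$ replaced by $W_X=1-R_X-F_X$, and with the last term of (11) dropped. By (1), we get
$$W_X+aU_{X,j}\le(W_X+aU_{X,j-1})/\rho,$$
and so $W_X\ge\kappa_mF_X$. Summing over $X$ and using $KR\le(K-1)F$ gives $R\le(K-1)/(K+\kappa_m)$.

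## VII. Numerical Results

We evaluate our formulas for groups of ten nodes with $g=w$. Table I shows the throughput of the equilibrium of Theorem 1, computed from (4) and (5) with $\beta=100$ and $p_X=1/K$. It also shows the two-file upper bound of Theorem 3.

**Table I. Per-node throughput.**

| $m$ | Debt protocol, $K=2$ | Upper bound, $K=2$ | Debt protocol, $K=10$ |
|---|---|---|---|
| 1 | 0.263 | 0.263 | 0.474 |
| 2 | 0.390 | 0.391 | 0.702 |
| 4 | 0.476 | 0.478 | 0.857 |
| 8 | 0.497 | 0.499 | 0.894 |

The cooperative capacities are $0.5$ for $K=2$ and $0.9$ for $K=10$. The equilibria of [1] attain $0.263$ for $K=2$, and that protocol cannot exceed $0.5$ for any $K$. In this example, a counter with eight levels attains more than 99% of capacity.

## VIII. Conclusions

We have studied how much idle time selfish broadcast exchange requires when a protocol uses neither money nor node identities. A debt counter turns most of a group's hesitation into packets for the other groups. With enough levels and a fast clock, every equilibrium without deadlock is close to capacity.

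Among anonymous equilibria of protocols with $m$ timers, the debt protocol approaches the exact throughput frontier for two files. For $K$ identical groups with full coding and equal download rates, the least overhead is $\kappa_1$ with one timer, and is of order $\rho^m\min\{1,m/K\}$ with $m\ge2$ timers. Our converses do not cover non-exponential timers, and the model ignores collisions, which would limit the usable clock rate. Both extensions remain open.

## References

[1] I-H. Hou, Y. Liu, and A. Sprintson, "A non-monetary protocol for peer-to-peer content distribution in wireless broadcast networks with network coding," arXiv:1212.0286, 2012.

[2] S. El Rouayheb, A. Sprintson, and P. Sadeghi, "On coding for cooperative data exchange," arXiv:1002.1465, 2010.

[3] E. J. Friedman, J. Y. Halpern, and I. Kash, "Efficiency and Nash equilibria in a scrip system for P2P networks," arXiv:0705.4094, 2007.

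[4] M. J. Neely, "Wireless peer-to-peer scheduling in mobile networks," arXiv:1202.4451, 2012.

[5] C. Bliss and B. Nalebuff, "Dragon-slaying and ballroom dancing: The private supply of a public good," *Journal of Public Economics*, vol. 25, pp. 1–12, 1984.

[6] D. Abreu, P. Milgrom, and D. Pearce, "Information and timing in repeated partnerships," *Econometrica*, vol. 59, pp. 1713–1733, 1991.

[7] T. Sugaya and A. Wolitzky, "Repeated games with many players," manuscript, April 2026.

[8] D. Fudenberg, D. Levine, and E. Maskin, "The folk theorem with imperfect public information," *Econometrica*, vol. 62, pp. 997–1039, 1994.

[9] M. Möbius, "Trading favors," manuscript, 2001.

[10] W. Olszewski and M. Safronov, "Efficient chip strategies in repeated games," *Theoretical Economics*, vol. 13, pp. 951–977, 2018.

[11] D. Fudenberg and D. Levine, "Efficiency and observability with long-run and short-run players," *Journal of Economic Theory*, vol. 62, pp. 103–135, 1994.
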